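# Sparse Attention Alone is Expressive Enough: Universal Approximability without Feed-Forward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Transformers with $O(n)$ connections per attention layer can approximate every continuous sequence-to-sequence function. In the existing proofs, attention gathers the context and feed-forward layers compute the output. Are the feed-forward layers needed? If they are removed, how much deeper must the network be? We prove that residual attention layers with *one head of size one*, and no feed-forward layers, are universal approximators. The construction adds no token and no embedding coordinate. For sparsity patterns in which each token attends to itself, it works exactly when the attention graph is strongly connected. For $n\ge3$ tokens of dimension $d\ge2$, we also show that $O(\epsilon^{-dn/(2\alpha)})$ such layers approximate any $\alpha$-Hölder function to accuracy $\epsilon$. This exponent cannot be improved under our assumptions, even with dense attention and feed-forward layers.

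## 1 Introduction

A Transformer alternates self-attention layers with token-wise feed-forward layers. Since full attention over $n$ tokens uses $n^2$ connections, many models restrict it to a sparse pattern [3, 5, 8, 19]. Yun et al. [18] showed that the restriction need not reduce expressive power. Under conditions on the pattern and on the map that replaces softmax, they proved universality for networks with two heads of size one and four feed-forward neurons per block.

Their proof gives the two kinds of layer separate jobs. Feed-forward layers quantize the input, attention layers give each token an identifier of its context, and feed-forward layers turn identifiers into outputs. Later work has weakened the conditions on attention [4, 12] while keeping this division of labour.

It is not clear that attention could do all three jobs. A head returns an average of other tokens, so it offers no direct way to apply a nonlinear function to one token. A head of size one also moves every token at once. Known attention-only constructions avoid these problems by enlarging the input [10, 11, 14]. We ask what can be done inside the original architecture.

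### 1.1 Summary of contributions

- We prove that sparse attention with one head of size one is universal without feed-forward layers (Theorem 1). This reduces the width parameters of [18] from $(2,1,4)$ to $(1,1,0)$, the smallest possible. To our knowledge, the result is new even for dense softmax attention.
- The same theorem drops the Hamiltonian path assumed in [18]. The remaining connectivity condition is necessary and sufficient.
- For $d\ge2$ and $n\ge3$, we reduce the depth for Hölder targets from order $\epsilon^{-dn/\alpha}$ in [18] to order $\epsilon^{-dn/(2\alpha)}$, again with attention alone (Theorem 2). Proposition 3 gives a matching lower bound for one of the probability maps covered.

## 2 Preliminaries and related works

This section fixes notation and reviews what is known with and without feed-forward layers.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. A sequence is a matrix $X\in\mathbb R^{d\times n}$, with columns (tokens) $X_k$ and entries $X_{i,k}$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and matrix norms are entry-wise. For a compact domain $\mathbb D$ and $1\le q<\infty$, put
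$$\mathsf d_q(f,g)=\Big(\int_{\mathbb D}\|f(X)-g(X)\|_q^q\,dX\Big)^{1/q}.$$
For $0<\alpha\le1$, let $\mathcal H^\alpha$ consist of the maps $f:[0,1]^{d\times n}\to[-1,1]^{d\times n}$ with $\|f(X)-f(X')\|_\infty\le\|X-X'\|_\infty^\alpha$.

### 2.2 Transformers with feed-forward layers

Universality in $\mathsf d_q$ was proved for dense Transformers in [17] and for sparse ones in [18, 19]. Kajitsuka and Sato [12] showed that one dense softmax layer between two feed-forward networks suffices. Alcalde et al. [1] studied exact interpolation of finitely many sequences.

The closest result on sparsity is due to Cheng et al. [4]. For $d\ge2$ and a class of analytic attention kernels, they require only that the pattern be connected, and they use a bounded number of attention layers. Their criterion requires a feed-forward family that contains a non-affine map.

Among quantitative results, He et al. [9] approximate Hölder functions with $O(\epsilon^{-dn/\alpha})$ blocks of bounded width. De Feo [6] obtains universality and rates for masked Transformers by evaluating ordinary neural networks in their feed-forward layers.

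### 2.3 Attention-only networks

Huben and Morris [11] simulate a neuron by a masked attention head. They add a bias token, widen the residual stream and choose the mask. Hu et al. [10] and Liu et al. [14] prove universality for shallow attention combined with auxiliary linear transformations, with sizes that grow with the accuracy.

In our setting the mask is prescribed, the state stays in $\mathbb R^{d\times n}$, and only the depth grows.

## 3 Universal approximation theorem for sparse attention

We describe the model and its assumptions, state the results, and apply them to existing patterns.

### 3.1 Sparse attention without feed-forward layers

We use the framework of [18]. There are $p$ sparsity patterns, and in pattern $l\in[p]$ token $k$ attends to a set $\mathcal A^l_k\subseteq[n]$. A Borel *probability map* $\rho$, such as softmax, turns score vectors into probability vectors.

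The class $\mathcal{ST}^{h,m,r}$ consists of the maps $X\mapsto g(X+E)$, where $E$ is a trainable positional embedding and $g$ is a composition of blocks that cycle through the patterns. Each block has a residual attention layer with $h$ heads of size $m$, followed by a residual ReLU layer with $r$ neurons. As in [18], biases are allowed.

Setting $r=0$ removes the feed-forward layer. Every block that we construct has the form
$$X_k\ \mapsto\ X_k+w\;u^TX_{\mathcal A^l_k}\;\rho\Big[(u^TX_{\mathcal A^l_k})^T(v^TX_k-\theta)\Big],\qquad k\in[n],\tag{1}$$
where $u,v,w\in\mathbb R^d$, $\theta\in\mathbb R$, and $X_{\mathcal A}$ collects the columns indexed by $\mathcal A$. This is a block of $\mathcal{ST}^{1,1,0}$ whose keys equal its values and whose only bias is in the query. Taking $w=0$ gives the identity, so we may use the patterns in any order at the cost of a factor $p$ in depth.

### 3.2 Conditions on the patterns and the probability map

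**Assumption 1.** Each token attends to itself: $k\in\mathcal A^l_k$ for all $k$ and $l$.

**Assumption 2.** For all $\zeta>0$ and $\eta\in(0,1]$, there is $t>0$ such that $\rho[ts]_j\ge1-\eta$ whenever $s_j$ exceeds every other entry of $s$ by at least $\zeta$.

Both assumptions come from [18]. That paper verifies Assumption 2 for softmax, top-$k$ softmax, sparselin-gen and entmax.

The *attention graph* has vertex set $[n]$, with an edge $j\to k$ whenever $j\in\mathcal A^l_k$ for some $l$. The theorem of [18] makes two further assumptions. One is that this graph has a Hamiltonian path. The other is that every token eventually receives information from every other, which under Assumption 1 means that the graph is strongly connected.

### 3.3 Sparse attention is a universal approximator

**Theorem 1.** *Let $d\ge1$, $n\ge2$ and $1\le q<\infty$, and suppose that Assumptions 1 and 2 hold. The following are equivalent.*

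1. *The attention graph is strongly connected.*
2. *For every compact $\mathbb D\subset\mathbb R^{d\times n}$, continuous $f:\mathbb D\to\mathbb R^{d\times n}$ and $\epsilon>0$, some $g\in\mathcal{ST}^{1,1,0}$ satisfies $\mathsf d_q(f,g)\le\epsilon$.*

*In the second statement, $E$ can be chosen to depend only on $\mathbb D$.*

Since $\mathcal{ST}^{1,1,0}\subset\mathcal{ST}^{2,1,4}$, this contains the main theorem of [18] for all $n\ge2$. Neither $n\ge2$ nor Assumption 1 can simply be omitted. If every token attends to a single token, as in a directed cycle without self-attention, then every attention-only network is affine.

The next theorem bounds the depth.

**Theorem 2.** *Let $d\ge2$, $n\ge3$ and $1\le q<\infty$. Suppose that Assumptions 1 and 2 hold and that the attention graph is strongly connected. For every $f\in\mathcal H^\alpha$ and $\epsilon\in(0,1)$, some $g\in\mathcal{ST}^{1,1,0}$ with at most*
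$$C\epsilon^{-dn/(2\alpha)}$$
*blocks satisfies $\mathsf d_q(f,g)\le\epsilon$. The constant $C$ is independent of $f$, $\epsilon$ and $\rho$.*

This is the optimal exponent for deep ReLU networks [16], attained here without any ReLU. Restoring the feed-forward layers does not improve it in general.

**Proposition 3.** *Let $\rho$ be sparselin-gen, and fix $h,m,r$ and any patterns. If networks in $\mathcal{ST}^{h,m,r}$ with $L\ge1$ blocks approximate every $f\in\mathcal H^\alpha$ within $\epsilon$ in $\mathsf d_q$, then $L=\Omega(\epsilon^{-dn/(2\alpha)})$ as $\epsilon\to0$.*

We do not prove this lower bound for softmax.

### 3.4 Consequences for existing sparse Transformers

Dense attention satisfies our hypotheses. So do the bidirectional Strided and Fixed patterns [5], Star [8], Longformer [3] and BigBird [19], in the forms analysed in [18]. All of them therefore remain universal with one head of size one and no feed-forward layers.

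Theorem 1 also covers a relay token with no local windows. For $n\ge4$, that pattern has no Hamiltonian path. The sparsest example lets each token attend to itself and to its predecessor on a cycle.

**Corollary 4.** *For every $n\ge2$, attention-only networks with $2n$ connections and $3d+1$ parameters per layer are universal approximators in the sense of Theorem 1.*

## 4 Proof sketch and discussion

### 4.1 Sketch of the proof of Theorem 1

If the graph has no path from $j$ to $k$, then output token $k$ is independent of $X_j$. A target with $f(X)_k=X_j$ then cannot be approximated on a cube.

For the converse, rescale and translate so that $\mathbb D\subset[0,1]^{d\times n}$. The translation is absorbed in $E$, and layers (1) keep their form when input and output are rescaled together. By Tietze's theorem, we may take $\mathbb D$ to be the whole cube.

**Step 1.** We pass to a simpler layer. Given a pattern $l$ and a vector $u$, define
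$$\mathrm{hi}_k=\max_{j\in\mathcal A^l_k}u^TX_j,\qquad \mathrm{lo}_k=\min_{j\in\mathcal A^l_k}u^TX_j,\qquad \mathrm{sp}_k=\mathrm{hi}_k-\mathrm{lo}_k .$$
We call $\mathrm{sp}_k$ the *spread* at $k$. A *hard layer* is a map
$$X_k\ \mapsto\ X_k+w\big(\mathrm{lo}_k+\mathrm{sp}_k\,\mathbf 1\{v^TX_k>\theta\}\big),\qquad k\in[n],\tag{2}$$
with $u,v\ne0$ and $|u^Tw|\ne1$. A *hard network* is a composition of hard layers. It maps bounded sets to bounded sets.

**Lemma 5.** *On any compact set, a hard network is a limit in $\mathsf d_q$ of compositions of equally many layers (1).*

**Step 2.** We quantize the input. Fix $E_k=2k(1,\dots,1)^T$, and let $1/\delta$ be an integer. Let $[X]_\delta$ be the point of $\mathbb G=\{0,\delta,\dots,1\}^{d\times n}$ nearest to $X$. It is unique for almost every $X$.

**Lemma 6.** *There are hard networks $g_1,g_2,\dots$ such that $g_i(X+E)$ is bounded uniformly in $i$ and $X\in\mathbb D$, and converges to $[X]_\delta+E$ for almost every $X\in\mathbb D$.*

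**Step 3.** We send the finitely many quantized inputs to their targets.

**Lemma 7.** *Let $X^1,\dots,X^M$ be distinct sequences with $X^i_k\ne X^{i'}_{k'}$ whenever $k\ne k'$. For any targets $T^1,\dots,T^M\in\mathbb R^{d\times n}$ and any $\eta>0$, some hard network $G$ is continuous at each $X^i$ and satisfies $\|G(X^i)-T^i\|_q<\eta$ for all $i$.*

Choose $\delta$ so that $\|f(X)-f([X]_\delta)\|_q\le\epsilon/4$. Apply Lemma 7 to the points $X+E$ with $X\in\mathbb G$, with targets $f(X)$ and $\eta=\epsilon/4$. By Lemma 6 and dominated convergence, $G(g_i(X+E))$ converges in $\mathsf d_q$ to $G([X]_\delta+E)$. For large $i$ it is thus within $3\epsilon/4$ of $f$, and Lemma 5 completes the proof. ∎

**How many layers are sufficient?** Steps 2 and 3 use many small updates, so Theorem 2 needs a different construction. A large positional embedding makes the spreads nearly constant, and a pair of hard layers then acts as a threshold gate on one token. With these gates we store about $\delta^{-dn/2}$ function values in each weight and recover them by bit extraction [2, 16].

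### 4.2 Key challenges in the proof

Subtracting two updates (2) with different thresholds gives the selective shift of [17, 18]. The size of this shift is proportional to the spread, so it depends on the other tokens. That dependence helps to identify contexts, but it prevents us from moving a token by a prescribed amount. In Lemma 6 we make the grid points attracting equilibria of a flow. The spread then affects the speed of a token and not its destination. The general plan of contracting cells and then moving finitely many points comes from the control view of residual networks [13].

With one head, the two updates must be applied in succession, and in general they cancel only to first order. Lemma 7 therefore starts from small moves that preserve the order of the tokens, and treats changes of order separately. It never constructs a contextual mapping explicitly. We take a reachable state with as many distinct tokens as possible and show that no tie can remain in it.

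In Theorem 2, the large positional embedding must eventually be removed, and this destroys the constant spreads that the gates rely on. We let each token look up in advance the spread it will see at the end.

## 5 Conclusion

Sparse Transformers need neither feed-forward layers nor a second head for universal approximation. Given self-attention, strong connectivity is the exact requirement on the pattern. When $d\ge2$ and $n\ge3$, attention alone also attains the depth exponent of deep ReLU networks.

These results concern expressive power in exact arithmetic. The constructions use sharp attention, and the positional embedding in Theorem 2 is exponentially large in the depth. We leave open the optimal depth for $d=1$ or $n=2$, and a matching lower bound for softmax.

## References

[1] A. Alcalde, G. Fantuzzi, E. Zuazua. Exact sequence interpolation with Transformers. arXiv:2502.02270, 2025.

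[2] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[3] I. Beltagy, M. Peters, A. Cohan. Longformer: The long-document Transformer. arXiv:2004.05150, 2020.

[4] J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. *NeurIPS*, 2025.

[5] R. Child, S. Gray, A. Radford, I. Sutskever. Generating long sequences with sparse Transformers. arXiv:1904.10509, 2019.

[6] F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.

[7] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[8] Q. Guo, X. Qiu, P. Liu, Y. Shao, X. Xue, Z. Zhang. Star-Transformer. arXiv:1902.09113, 2019.

[9] X. He, Y. Jiao, X. Lu, J. Z. Yang. Approximation error upper and lower bounds for Hölder class with Transformers. arXiv:2605.07463, 2026.

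[10] J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

[11] R. Huben, V. Morris. Attention-only Transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

[12] T. Kajitsuka, I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.

[13] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 2023.

[14] H. Liu, J. Y.-C. Hu, Z. Song, H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.

[15] J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.

[16] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

[17] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

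[18] C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. $O(n)$ connections are expressive enough: Universal approximability of sparse Transformers. *NeurIPS*, 2020.

[19] M. Zaheer et al. Big Bird: Transformers for longer sequences. *NeurIPS*, 2020.

## A Outline and notation

Sections B, C and D prove Lemmas 5, 6 and 7. Section E proves Theorem 2, and §F proves Proposition 3.

In §§C–E the graph is strongly connected and $n\ge2$. For each $k$ we may therefore fix a pattern $l_k$ such that $\mathcal A^{l_k}_k$ contains both $k$ and another token.

A hard layer is *regular* at $X$ if $v^TX_k\ne\theta$ for all $k$. It is then continuous at $X$, because $\mathrm{hi}_k$ and $\mathrm{lo}_k$ are Lipschitz. A hard network is regular at $X$ if each layer is regular at the input it receives.

## B Proof of Lemma 5 (Step 1)

Replace each hard layer by the layer (1) with parameters $(u,tv,w,t\theta)$, and let $t\to\infty$.

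Call an input to a layer *tied* if $v^TX_k=\theta$ for some $k$, or if $u^TX_j=u^TX_k$ for some $j\ne k$. The tied inputs form a finite union of hyperplanes.

A hard layer agrees at each point with one of finitely many linear maps $X\mapsto X+wu^TX\Sigma$, where every column of $\Sigma$ is a standard basis vector. The powers of $\Sigma$ are eventually periodic, so its eigenvalues are zero or roots of unity. Since $|u^Tw|\ne1$, the matrix $I+(u^Tw)\Sigma$ is invertible. The output of the linear map thus determines $u^TX$, and hence $X$. It follows that preimages of null sets under hard layers are null. Almost every input to the network therefore meets no tie at any layer.

Fix such an input, and suppose that the input to some replaced layer converges to the input of the corresponding hard layer. For large $t$, the scores at token $k$, divided by $t$, are maximized at the token selected by (2), with a margin bounded away from zero. If a scale works in Assumption 2, so does every larger scale, since enlarging $s$ preserves its margin. The weight on the selected token therefore tends to one. By induction over layers, the outputs converge almost everywhere.

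Each layer (1) increases $\|X\|_\infty$ by a factor of at most $1+\|w\|_\infty\|u\|_1$, whatever the value of $t$. Dominated convergence finishes the proof. ∎

## C Proof of Lemma 6 (Step 2)

Take $u=e_1$, and write $\mathrm{sp}^l_k$ for the spread in pattern $l$. With $\psi(x)=-\sin(2\pi x/\delta)$, consider the differential equation
$$\dot X_{b,k}=\psi(X_{b,k})\sum_{l=1}^p\mathrm{sp}^l_k(X).\tag{3}$$
Its right side $V(X)$ is locally Lipschitz. Since $\psi$ vanishes on the integers, the box $\mathbb D+E$ is invariant. On this box, the sum in (3) is at least one. Every entry that starts outside $\delta(\mathbb Z+\frac12)$ therefore converges to the nearest multiple of $\delta$.

It remains to approximate the time-$T$ map of (3), for any fixed $T$, uniformly on the box. We then take $g_i$ within $1/i$ of the time-$i$ map.

Given $\eta>0$, choose $0=\theta_0<\dots<\theta_s=2n+3$ so that $\psi$ varies by at most $\eta$ between consecutive points. Put $c_j=\psi(\theta_j)-\psi(\theta_{j-1})$. Then
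$$|c_j|\le\eta,\qquad \sum_jc_j=0,\qquad \Big|\sum_jc_j\mathbf 1\{x>\theta_j\}-\psi(x)\Big|\le\eta\quad\text{on }[0,2n+3].$$
For small $\tau>0$, apply one hard layer for each triple $(l,b,j)$, with pattern $l$, $v=e_b$, $\theta=\theta_j$ and $w=\tau c_je_b$.

Let $X$ be within distance one of the box. If all these updates were evaluated at $X$, the terms $\mathrm{lo}_k$ would cancel and the total would be $\tau V(X)+O(\tau\eta)$. When the layers are applied in succession, the state moves by $O_\eta(\tau)$. This has two effects:

- The changes in $\mathrm{hi}_k$ and $\mathrm{lo}_k$ contribute $O_\eta(\tau^2)$.
- For small $\tau$, each entry is close enough to at most one threshold for a test to change its outcome. These tests contribute $O(\tau\eta)$.

The composition is therefore
$$X\mapsto X+\tau V(X)+O(\tau\eta)+O_\eta(\tau^2).$$
Repeat it $T/\tau$ times, choosing $\tau$ so that this is an integer. The discrete Grönwall inequality bounds the deviation from the flow by $O_T(\eta)+O_{T,\eta}(\tau)$, as long as the iterates stay within distance one of the box. Taking first $\eta$ and then $\tau$ small guarantees this and makes the deviation arbitrarily small. ∎

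## D Proof of Lemma 7 (Step 3)

Choose a linear functional that separates all distinct columns of $X^1,\dots,X^M$. Hard layers keep their form under a change of basis of $\mathbb R^d$, so we may assume that this functional is the first coordinate. We call it the *height* of a token. All layers in this section have $u=e_1$ and $v=\pm e_1$.

### D.1 A reachable state with the fewest ties

A *state* is an $M$-tuple of sequences, and a layer acts on each of them. Its tokens are indexed by $(i,k)\in[M]\times[n]$. A state is *reachable* if it equals $(G(X^1),\dots,G(X^M))$ for a hard network $G$ that is regular at every $X^i$. It suffices to show that the reachable states are dense.

For a partition $\mathcal P$ of $[M]\times[n]$, let $\mathcal V_{\mathcal P}$ be the linear space of states in which tokens of the same class are equal. Let $\mathcal V^\circ_{\mathcal P}$ be the relatively open subset in which different classes have different heights. The initial state lies in $\mathcal V^\circ_{\mathcal P_0}$, where $\mathcal P_0$ groups equal columns.

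Among the refinements $\mathcal P$ of $\mathcal P_0$ for which $\mathcal V^\circ_{\mathcal P}$ contains a reachable state, fix one with the most classes, and drop the subscript. By hypothesis, all tokens of a class have the same position $k$. Let $\mathcal C$ be the closure of the set of reachable states in $\mathcal V^\circ$. It has two properties.

**(a)** *At every state in $\mathcal C$ and for every pattern, $\mathrm{hi}$ and $\mathrm{lo}$ are constant on each class.*

Suppose this fails at a reachable state in $\mathcal V^\circ$. Apply a layer with $w$ a small nonzero multiple of $e_1$, and with a threshold that makes all tokens select $\mathrm{hi}$, or all select $\mathrm{lo}$. It splits a class and keeps different classes at different heights. This contradicts the choice of $\mathcal P$. The property extends to $\mathcal C$ by continuity.

**(b)** *If $z\in\mathcal C\cap\mathcal V^\circ$, a layer $H$ is regular at $z$, and $H(z)\in\mathcal V^\circ$, then $H(z)\in\mathcal C$.*

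Approximate $z$ by reachable states $z'\in\mathcal V^\circ$. By (a), $H(z')\in\mathcal V$. For $z'$ near $z$, the state $H(z')$ is reachable, lies in $\mathcal V^\circ$, and is near $H(z)$.

### D.2 Moving within a chamber

Each ordering of the class heights defines a convex open subset of $\mathcal V$, which we call a *chamber*. We claim that $\mathcal C$ contains every chamber that it meets.

Let $z^*$ be a point of the chamber that is closer to $\mathcal C$ than to the boundary of the chamber, in Euclidean distance. A nearest point $z\in\mathcal C$ then lies in the same chamber. Suppose that some class $c$, at position $k$, has $z_c\ne z^*_c$.

Choose thresholds $\theta<\theta'$ that enclose the height of $c$ and no other height. Apply two layers with pattern $l_k$ and $v=e_1$. The first has threshold $\theta$ and vector $w=\tau(z^*_c-z_c)$. The second has threshold $\theta'$ and vector $-w$. For small $\tau>0$, both layers are regular and keep the state in the chamber. Together they move class $c$ by
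$$\tau\,\mathrm{sp}_c\,(z^*_c-z_c)+O(\tau^2),$$
and every other class by $O(\tau^2)$. Here $\mathrm{sp}_c>0$, because tokens at different positions have different heights. By (b), we obtain a point of $\mathcal C$ closer to $z^*$, a contradiction. Hence $z^*\in\mathcal C$.

Thus $\mathcal C$ is both open and closed in the chamber, and the claim follows.

### D.3 Crossing a wall

Suppose that $\mathcal C$ contains a chamber in which class $c$ lies immediately above class $c'$. Let $\bar z$ be a boundary point at which these two heights coincide and there is no other coincidence. Then $\bar z\in\mathcal C$. Assume that
$$\mathrm{sp}_c(\bar z)+\mathrm{sp}_{c'}(\bar z)>0\quad\text{for some pattern.}\tag{4}$$

Take $z$ in the chamber near $\bar z$, and let $\gamma>0$ be the gap between the two heights. Use the pattern in (4), with a test that separates $c$ from $c'$. Depending on the sign of $v$, a layer with $w=\tau e_1$ changes the gap by $\tau\sigma_+$ or by $\tau\sigma_-$, where
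$$\sigma_+=\mathrm{hi}_c-\mathrm{lo}_{c'},\qquad \sigma_-=\mathrm{lo}_c-\mathrm{hi}_{c'}.$$
Since $\sigma_+-\sigma_-=\mathrm{sp}_c+\mathrm{sp}_{c'}$, one of the two is nonzero at $\bar z$. Call it $\sigma$, and take $\tau=-2\gamma/\sigma(z)$. The layer exchanges the order of $c$ and $c'$. As $z\to\bar z$ we have $\tau\to0$, so all other comparisons are preserved. By (b) and §D.2, $\mathcal C$ contains the adjacent chamber.

Now suppose that (4) fails, and let $k,k'$ be the positions of $c,c'$. Every token to which $c$ or $c'$ attends then belongs to $c$ or $c'$. Since $c$ attends to another position, $k\ne k'$, and the two classes occur in a common sequence. Moreover, no edge enters $\{k,k'\}$ from outside. Strong connectivity forces $n=2$.

For $n\ge3$, every wall can therefore be crossed. Adjacent transpositions connect all orderings, so $\mathcal C=\mathcal V$.

### D.4 No ties remain

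Suppose that two sequences $i\ne i'$ share a class. They do not share a class at every position, because $X^i\ne X^{i'}$ and $\mathcal P$ refines $\mathcal P_0$. By strong connectivity, there is an edge $j\to k$ such that they share a class at $k$ but not at $j$. Use a pattern that contains this edge.

If $n\ge3$, take a chamber in which the class of $(i,j)$ is highest. This class does not occur in sequence $i'$. Thus $\mathrm{hi}$ differs at $(i,k)$ and $(i',k)$, contrary to (a).

If $n=2$, then $\mathrm{hi}+\mathrm{lo}$ at position $k$ is the sum of the two heights. It differs between sequences $i$ and $i'$ at every state in $\mathcal V^\circ$, again contrary to (a).

All classes are therefore singletons, and $\mathcal V$ is the space of all states. This proves the lemma for $n\ge3$.

### D.5 Finishing the proof for two tokens

Let $n=2$. The *sign* of a sequence records which of its tokens is higher. The states with prescribed signs form a convex open set, and (4) holds at every wall inside it. Hence $\mathcal C$ contains this set as soon as it meets one of its chambers. It remains to change the sign of a single sequence $i$.

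Keeping all signs, place the two heights of sequence $i$ on opposite sides of zero. In every other sequence, make both heights positive if token 2 is higher, and both negative otherwise. Apply the layer with pattern $l_1$, $v=e_1$, $\theta=0$ and $w=-2e_1$.

In sequence $i$ each token selects itself, so the height difference changes sign. In every other sequence both tokens select token 2, so the difference is unchanged. On this open set of states the layer is an invertible linear map (§B). We may therefore choose the starting state so that both it and its image lie in $\mathcal V^\circ$. By (b), the new signs are attained in $\mathcal C$. Repeating this gives $\mathcal C=\mathcal V$. ∎

## E Proof of Theorem 2

Let $K$ be a large power of four, and put $\eta=K^{-\alpha}$ and $B=K^{dn/2}$. We construct a hard network with $O(B)$ layers and error $O(\eta)$ on the whole cube. The theorem then follows from Lemma 5 with $K\asymp\epsilon^{-1/\alpha}$. Implied constants depend only on $d$, $n$ and the patterns.

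We write the state as
$$X=RZ+Y.$$
Initially $Z_{i,k}=k$, the embedding is $E=RZ$, and $Y$ is the input. The matrix $Z$ changes $O(1)$ times, in a way that does not depend on $f$, $K$ or the input. Each of its rows always has distinct entries.

Let $S=2^{C_0B}$, where the constant $C_0$ is large enough that $S$ exceeds all the indices and words stored in §§E.3–E.4. Set $R=S^4$. Until the last two stages of §E.5, the entries of $Y$ are $O(S)$, so $Z$ determines the order within each row.

### E.1 Three operations

**Window.** Fix rows $a\ne b$ and thresholds $\theta<\theta'$. Apply two hard layers with the same pattern and $u=v=e_a$. The first has threshold $\theta$ and $w=ce_b$, and the second has threshold $\theta'$ and $w=-ce_b$. Row $a$ does not change. The net effect is to add $c\,\mathrm{sp}_k$ to $X_{b,k}$ for exactly those $k$ with $X_{a,k}\in(\theta,\theta']$. Unless stated otherwise, an operation aimed at token $k$ uses pattern $l_k$.

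**Gate.** For any rows $i,b$, any $c=O(S)$ and any $|\theta|\le S^2$, two hard layers perform
$$\text{“if }Y_{i,k}>\theta\text{, add }c\text{ to }Y_{b,k}\text{”}$$
with relative error $O(S/R)$ in $c$. They leave every other entry exactly unchanged.

To see this, choose a row $a\ne b$, and let $\zeta>0$ be the spread of row $a$ of $Z$ at $k$. The first layer has $u=e_a$, $v=e_i$, threshold $RZ_{i,k}+\theta$ and $w=ce_b/(R\zeta)$. It moves entries by $O(S)$ and preserves row $a$. The second layer has the same $u,v$, the vector $-w$, and threshold $R(Z_{i,k}+\gamma/2)$, where $\gamma$ is the smallest gap in row $i$ of $Z$.

Every token other than $k$ makes the same selection in both layers, so its updates cancel. Token $k$ selects $\mathrm{lo}_k$ in the second layer. It therefore gains $c\,\mathrm{sp}_k/(R\zeta)=c(1+O(S/R))$ if $Y_{i,k}>\theta$, and nothing otherwise.

Taking $\theta=-S^2$ gives an unconditional addition, so tests can also be negated. One test can control additions to two rows if the tested row is written last. We use $O(B)$ gates, and their errors sum to $O(BS^2/R)=o(1)$.

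**Drain.** Suppose $|Y_{b,k}|\le s$. Subtract $s$ if $Y_{b,k}>0$, and then add $s/2$. Including the gate errors, we now have $|Y_{b,k}|\le3s/4$. Starting from $s=S$, we reach $|Y_{b,k}|\le\nu$ with $O(\log(S/\nu))$ gates.

We may precede each of these gates by a gate with the same test that adds $-\lambda$ times its shift to another row $b'$, where $\lambda=O(1)$. The entry $Y_{b',k}$ then gains $\lambda$ times the original $Y_{b,k}$, up to $O(\nu)+o(1)$.

### E.2 Indices and labels

Give an input entry $x$ the digit $\#\{t\in[K-1]:x>t/K\}$. List the digits as $j_1,\dots,j_{dn}$, and define the index
$$J=j_1+2\sum_{t=2}^{dn}K^{t-1}j_t\in\{0,\dots,2B^2-1\}.$$
Write $J=\sum_kJ_k$, where $J_k$ is the contribution of token $k$.

Let $Q(J)\in\{-K,\dots,K\}^{d\times n}$ be the entry-wise floor of $f/\eta$ at the point with entries $j_t/K$. Increasing $j_1$ by one changes each entry of $Q$ by at most one. Any two values of an entry differ by at most $K$, and $K$ unused indices follow each run of $j_1$. We can therefore extend $Q$ to all indices so that each entry stays in $\{-K,\dots,K\}$ and changes by at most one per step.

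Let $D_k(J)$ be the largest minus the smallest of the integers $nQ_{1,j}(J)+j$ over $j\in\mathcal A^{l_k}_k$. These integers are distinct, so $1\le D_k\le3nK$. Also, $D_k$ changes by at most $2n$ per step.

The *label* $F_k(J)$ is the integer whose digits in base $3nK+1$ are
$$Q_{1,k}(J)+K,\ \dots,\ Q_{d,k}(J)+K,\ D_k(J).$$
Labels lie in $\{0,\dots,\Lambda-1\}$, where $\Lambda=(3nK+1)^{d+1}$. Since $d\ge2$ and $n\ge3$, we have $d+1\le dn/2$, and so $\Lambda=O(B)$. The increments $F_k(J+1)-F_k(J)$ take only $O(1)$ different values.

### E.3 Giving every token the index

Suppose that row 2 of $Y$ is $O(1)$. For an edge $j\to k$ with $j\ne k$, and for $\lambda\in\{\frac12,1\}$, we can perform
$$Y_{1,k}\leftarrow(1-\lambda)Y_{1,k}+\lambda Y_{1,j}\tag{5}$$
up to $O(1)$ errors in row 1, leaving row 2 of size $O(1)$. This takes three stages.

1. Use windows on row 2 to move tokens $j$ and $k$ in row 1, so that $Z_{1,j}$ becomes the largest entry of that row and $Z_{1,k}$ the smallest. The coefficients are $O(1)$, so $Y$ changes by $O(1)$.
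2. Use a window on row 1 around token $k$, with a pattern containing the edge. By Assumption 1, the spread is $X_{1,j}-X_{1,k}$. Add $c$ times this spread to row 2, where the constant $c\ne0$ keeps the entries of row 2 of $Z$ distinct. Now $Y_{2,k}=c(Y_{1,j}-Y_{1,k})+O(1)$.
3. Drain $Y_{2,k}$ to accuracy one, transferring it to row 1 with factor $\lambda/c$.

Choose a spanning tree directed towards token 1, and apply (5) with $\lambda=\frac12$ along its edges, from the leaves inward. Then apply (5) with $\lambda=1$ along a spanning tree directed away from token 1, from the root outward. Every token ends with $\sum_k\omega_kY_{1,k}+O(1)$ in row 1. Here the $Y_{1,k}$ are the starting values, and the weights $\omega_k>0$ depend only on the first tree and the order of its edges.

Before doing this, we load the starting values
$$Y_{1,k}=U\Lambda J_k/\omega_k+O(1),$$
where $U$ is a constant. For each input entry of token $k$ and each threshold $t/K$, one gate adds $U\Lambda/\omega_k$ times the place value of that entry to $Y_{1,k}$. We treat row 1 first, with thresholds in decreasing order. The shifts are positive, so they do not alter the outcomes of the remaining tests.

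After $O(B)$ layers, every token has $Y_{1,k}=U\Lambda J+O(1)$ and $Y_{2,k}=O(1)$. For large $K$, these error bounds do not depend on $U$. Fix $U$ so that they are below $U/10$.

### E.4 Looking up the label

We treat each token in turn and write $F=F_k$. Regard $P=Y_{1,k}/U$ and $W=Y_{2,k}/U$ as integer registers, with initial values $\Lambda J$ and $0$. Their errors stay below $1/4$, so integer comparisons can be made exactly at half-integer thresholds.

List the possible increments of $F$ as $\gamma_1,\dots,\gamma_{\beta-1}$, where $\beta=O(1)$. For $0\le i<2B$, define the word
$$W_i=\sum_{t=1}^{B-1}s_{i,t}\,\beta^{B-1-t},\qquad\text{where }\gamma_{s_{i,t}}=F(iB+t)-F(iB+t-1).$$
Run the following program.

1. For $i=2B-1,\dots,0$: if $P\ge\Lambda iB$, add $W_i$ to $W$ and add $F(iB)-\Lambda(i+1)B$ to $P$.
2. Add $\Lambda B$ to $P$.
3. For $t=1,\dots,B-1$:
   - if $P<\Lambda$, subtract $\beta^B$ from $W$;
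   - for $s=\beta-1,\dots,1$: if $W\ge s\beta^{B-1-t}$, add $\gamma_s-\Lambda$ to $P$ and subtract $s\beta^{B-1-t}$ from $W$.

Write $J=iB+j$ with $0\le j<B$. In stage 1, the first successful test is the one for $i$. It makes $P$ negative, so no later test succeeds. After stage 2, we have $W=W_i$ and $P=\Lambda j+F(iB)$.

For $t\le j$, round $t$ of stage 3 removes the leading digit of $W$ and leaves
$$P=\Lambda(j-t)+F(iB+t).$$
After $j$ rounds, $P=F(J)<\Lambda$. Each further round makes $W$ negative before reading it, so $P$ does not change again. The program uses $O(B)$ gates, and its registers are bounded by $2^{O(B)}$.

### E.5 Writing the output

Put $\mu=R^{-2}$ and $\nu=R^{-3}$. Complete each of the following stages for all tokens before starting the next.

1. Drain $Y_{2,k}$ to accuracy $\nu$, without transfer.

2. For $t=1,\dots,\Lambda-1$, add $8\nu$ to $Y_{2,k}$ if $P\ge t$. Since $\Lambda S/R=o(1)$, this gives $|Y_{2,k}-8\nu F_k|\le2\nu$.

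3. Drain all the other rows to accuracy $\nu$, without transfer.

4. For each token $k$ and each label that it can have, use windows on row 2 with centre $RZ_{2,k}+8\nu F_k$ and radius $4\nu$. Such a window selects only that token with that label. The spread of row 2 is a known number of order $R$, up to $O(\nu\Lambda)$. With coefficients $O(1)$, we can therefore set
$$X_{1,k}=\frac\eta n\,(nQ_{1,k}+k)+\mu F_k,\qquad X_{b,k}=\eta Q_{b,k}\quad(b\ge3),\tag{6}$$
up to errors $O(\nu\Lambda)$.

5. The values prescribed for row 1 in (6) are at least $\mu$ apart for distinct pairs $(k,F_k)$, because $\mu\Lambda\ll\eta/n$. Since $\nu\Lambda\ll\mu$, a window on row 1 of radius $\mu/2$ selects one such pair. The spread of row 1 at $k$ is $\eta D_k/n+O(\mu\Lambda)$. For each pair, add this spread to row 2 with coefficient
$$\frac{\eta Q_{2,k}-RZ_{2,k}}{\eta D_k/n}=O(R/\eta),$$
which is determined by $k$ and the label. This gives
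$$X_{2,k}=\eta Q_{2,k}+O\big(\Lambda/(\eta R)\big)=\eta Q_{2,k}+O(\eta).$$

These stages use $O(\log(S/\nu)+\Lambda)=O(B)$ layers. The output is $\eta Q(J)+O(\eta)$. By the Hölder condition, it is within $O(\eta)$ of the value of $f$ at the input. ∎

## F Proof of Proposition 3

We use the standard VC-dimension argument [15, 16]. Goldberg and Jerrum [7] proved that a class with $W$ real parameters has VC-dimension $O(Wt)$ if membership can be decided with $t$ arithmetic operations and comparisons. Sparselin-gen is a Euclidean projection of rescaled scores onto the simplex, which can be computed by sorting and arithmetic. The sets $\{X:g(X)_{1,1}>0\}$, for networks with $L$ blocks, therefore have VC-dimension $O(L^2)$.

Put $N=dn$, and divide the cube into $K^N$ cells of side $1/K$. For each assignment $\sigma$ of signs to the cells, define
$$f_\sigma(X)_{1,1}=\tfrac12\,\sigma_C\,\mathrm{dist}_\infty(X,\partial C)^\alpha\qquad(X\in C),$$
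and let all other entries be zero. Then $f_\sigma\in\mathcal H^\alpha$. On the central subcube of side $1/(2K)$ in each cell, $|f_\sigma(X)_{1,1}|\ge K^{-\alpha}/8$. These subcubes have total volume $2^{-N}$.

Take the largest $K$ with $\epsilon\le2^{-N-7}K^{-\alpha}$, and fix an $\epsilon$-approximant of each $f_\sigma$. Its $(1,1)$ entry has $L^1$ error at most $\epsilon$. It therefore has the wrong sign on at most a $1/16$ fraction of the central subcubes, by volume.

Choose one point in each central subcube, all with the same uniformly random offset. By averaging and Markov's inequality, there is an offset at which, for at least half of the $\sigma$, the approximant has the wrong sign at no more than $K^N/8$ of the points. A Hamming ball of that radius contains at most $2^{0.55K^N}$ sign vectors. The networks thus realize at least $2^{0.45K^N-1}$ sign vectors on these points.

By the Sauer–Shelah lemma, their VC-dimension is $\Omega(K^N)$. Hence $L=\Omega(K^{N/2})=\Omega(\epsilon^{-dn/(2\alpha)})$. ∎
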